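# Unmodified Thompson Sampling Achieves $O(d\sqrt{nT})$ Regret on Every Stabilizable Linear Quadratic System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling (TS) controls an unknown linear-quadratic regulator (LQR) by drawing a model from the posterior and applying its optimal gain. For $n$ states and $d$ inputs, Kargin et al. (2022) bound the frequentist regret of a safeguarded version of TS by $\tilde O((n+d)^{n+d}\sqrt T)$. They obtain polynomial dependence on the dimensions when the optimal closed loop is non-singular, and leave the general case open. We settle this question and show that the safeguards are unnecessary. Sampling from the exact Gaussian posterior every $n+1$ steps almost surely stabilizes every stabilizable system, without injected noise, variance inflation, rejection sampling or knowledge of the dynamics. At any fixed confidence level and for large $T$, the regret is $O((d\sqrt r+\sqrt n)\sqrt T)$, where $r\le n$ is the rank of the optimal closed loop. The bound has explicit constants and no logarithmic factor in $T$. The proof replaces optimism with a dichotomy: a sampled controller either acts almost optimally or produces informative data.

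## 1 Introduction

The LQR with unknown dynamics is the basic model for learning to control a continuous system. Simchowitz and Foster (2020) showed that its minimax regret is $\tilde\Theta(d\sqrt{nT})$. This paper asks whether plain posterior sampling attains that rate when it starts with no information about the system.

**Certainty equivalence.** The upper bound of Simchowitz and Foster uses the optimal gain of a least-squares estimate. It needs an initial stabilizing gain and a schedule of injected noise.

**Optimism.** The optimistic method of Abbasi-Yadkori and Szepesvári (2011) solves a non-convex problem at each update. The recent tractable method of Bartos et al. (2026) injects no noise, but starts from an accurate model.

**Control without a stabilizing gain.** Chen and Hazan (2021) and Lale et al. (2022) begin with a dedicated excitation phase. Chen and Hazan also show that a start-up cost exponential in the dimension can be unavoidable. In classical adaptive control, Guo (1996) perturbs the estimate at random to keep it controllable, and Liu et al. (2025) treat stabilizable systems in this way. Optimality of these schemes rests on added excitation.

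**Thompson Sampling.** Abeille and Lazaric (2018) proved $\tilde O(\sqrt T)$ frequentist regret for scalar systems. Faradonbeh et al. (2020) give an asymptotic bound of this order in higher dimensions, starting from a stabilizing gain. The closest work is Kargin et al. (2022), whose algorithm TSAC needs no such gain. TSAC inflates the posterior, rejects samples outside a known set of uniformly stabilizable models, and injects noise during an initial phase. Wang and Janson (2021) simulate the untruncated Gaussian sampler as a baseline.

### Contributions

1. We prove that TS with an untruncated Gaussian prior stabilizes every stabilizable system, including uncontrollable ones.
2. We answer the open question of Kargin et al. The factor $(n+d)^{n+d}$ becomes $d\sqrt r+\sqrt n\le 2d\sqrt n$, and the logarithms of $T$ disappear. A singular closed loop improves the bound.
3. We determine the leading order of the excess cost of TS on each instance, up to a universal constant.

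| TS analysis | Systems | Additional ingredients | Regret |
|---|---|---|---|
| Abeille and Lazaric (2018) | scalar | inflation, rejection | $\tilde O(\sqrt T)$ |
| Faradonbeh et al. (2020) | stabilizable | stabilizing gain | $\tilde O(\sqrt T)$, dimensions unspecified |
| Kargin et al. (2022) | stabilizable, $r=n$ | inflation, rejection, noise | $\tilde O(\mathrm{poly}(n,d)\sqrt T)$ |
| Kargin et al. (2022) | stabilizable | inflation, rejection, noise | $\tilde O((n+d)^{n+d}\sqrt T)$ |
| **This work** | stabilizable | none | $O((d\sqrt r+\sqrt n)\sqrt T)$ |

## 2 Preliminaries

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $[X;Y]$ for vertical stacking. The deterministic constants $c,C>0$ may depend on the system and the algorithm's parameters, and may change between lines. In the proofs, $\tilde O$ denotes an almost sure bound up to a random constant and a power of the logarithm of time.

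### 2.1 Setting

The state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^d$ satisfy
$$x_{t+1}=\Theta_*z_t+w_t,\qquad \Theta_*=[A_*\ B_*],\quad z_t=[x_t;u_t],\quad x_0=0 .$$
The cost is $c_t=z_t^\top Wz_t$, where $W=\operatorname{diag}(Q,R)\succ0$ is known.

**Assumption 1.** The pair $(A_*,B_*)$ is stabilizable.

**Assumption 2.** The $w_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$ with known $\sigma>0$.

For stabilizable $\Theta=[A\ B]$, the Riccati solution $P=P(\Theta)$ and optimal gain $K=K(\Theta)$ depend smoothly on $\Theta$ and satisfy
$$W[I;K]+\Theta^\top P\,\Theta[I;K]=[P;0].\tag{1}$$
In particular,
$$RK+B^\top P(A+BK)=0,\qquad P=Q+K^\top RK+(A+BK)^\top P(A+BK).\tag{2}$$
Let $P_*,K_*$ correspond to $\Theta_*$, and put
$$F=A_*+B_*K_*,\quad M=R+B_*^\top P_*B_*,\quad \Sigma=\sum_{k\ge0}F^kF^{k\top},\quad Z=P_*F,\quad \Gamma=\operatorname{tr}(Z\Sigma Z^\top).$$
By (2), $A_*=(I+B_*R^{-1}B_*^\top P_*)F$, so $r:=\operatorname{rank}F=\operatorname{rank}A_*$. Also $\lambda_{\min}(Q)\sum_{k\ge1}\|F^k\|_F^2\le\operatorname{tr}(F^\top P_*F)\le r\|P_*\|$. Hence
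$$\Gamma=\sum_{k\ge1}\|P_*F^k\|_F^2\le r\|P_*\|^3/\lambda_{\min}(Q).\tag{3}$$

### 2.2 The Adaptive Control Problem

The matrix $\Theta_*$ is fixed and unknown. The regret and the excess cost are
$$R_T=\sum_{t<T}(c_t-\sigma^2\operatorname{tr}P_*),\qquad R_T^{\rm ex}=\sum_{t<T}|e_t|^2,\quad\text{where } e_t=M^{1/2}(u_t-K_*x_t).$$

### 2.3 Learning the System Dynamics

For $\mu>0$ let
$$V_t=\mu I+\sum_{s<t}z_sz_s^\top,\qquad \hat\Theta_t=\Big(\sum_{s<t}x_{s+1}z_s^\top\Big)V_t^{-1}.$$
Under a prior with i.i.d. $\mathcal N(0,\sigma^2/\mu)$ entries, the posterior is the law of $\hat\Theta_t+\sigma\eta V_t^{-1/2}$, where $\eta$ is a standard Gaussian matrix.

## 3 The Sampling Framework

> **Algorithm 1.** Fix any $\mu>0$ and any integer $\tau>n$. At each *sampling time* $t=0,\tau,2\tau,\dots$:
> 1. Draw $\tilde\Theta_t=[A_t\ B_t]=\hat\Theta_t+\sigma\eta_tV_t^{-1/2}$ with a fresh standard Gaussian $\eta_t$.
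> 2. Set $K_t=K(\tilde\Theta_t)$ and apply $u_s=K_tx_s$ during the *episode* $t\le s<t+\tau$.

Each sample has a density, so it is almost surely controllable and $K_t$ is defined. An episode requires one Gaussian draw and one Riccati equation. The fixed update period is taken from TSAC, where it depends on known stability margins. Here $\tau=n+1$ works for all systems. The algorithm uses neither the horizon nor a confidence level.

## 4 Theoretical Analysis

**Theorem 1 (Regret of unmodified TS).** *Under Assumptions 1 and 2, Algorithm 1 satisfies the following.*

*(a) Almost surely, $K_t\to K_*$, $|x_t|=O(\sqrt{\log t})$ and $R_T^{\rm ex}=O(\sqrt T\log\log T)$.*

*(b) For every $\delta\in(0,1)$ there is $T_0$ such that, for each $T\ge T_0$, with probability at least $1-\delta$,*
$$R_T\le\sigma^2\sqrt T\left[14\sqrt\Gamma\Big(d+\log\frac2\delta\Big)+2\|P_*\|_F\sqrt{\log\frac2\delta}\right].$$

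*(c) We have $\mathbb P(R_T^{\rm ex}\ge\sigma^2d\sqrt{\Gamma T})\to1$. If $\Gamma=0$, equivalently $A_*=0$, then almost surely $R_T^{\rm ex}=O(T^\kappa)$ for every $\kappa>0$.*

By (3) and $\|P_*\|_F\le\sqrt n\|P_*\|$, part (b) is $O((d\sqrt r+\sqrt n)\sqrt T)$. The implied constant depends only on $\sigma$, $\delta$, $\|P_*\|$ and $\lambda_{\min}(Q)$. The term with $\|P_*\|_F$ is a noise fluctuation that the optimal controller also incurs. Part (c) shows that $d\sqrt\Gamma$ is the correct coefficient for this algorithm.

Like the theorem of Kargin et al., part (b) holds for sufficiently long horizons. Our $T_0$ depends on the system, $\mu$, $\tau$ and $\delta$, and the proof does not make it explicit.

The bound has the minimax order of Simchowitz and Foster, but their lower bound concerns expected regret and ours holds in probability. Algorithm 1 admits no general bound in expectation: for $n=d=1$ we have $|K_0|\ge(|A_0|-1)/|B_0|$, so $\mathbb Eu_1^2=\infty$.

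### 4.1 Prior Analyses of TS and Their Obstacles

Abeille and Lazaric (2018) and Kargin et al. (2022) show that an inflated sample is optimistic with constant probability. For singular $F$, the latter argument requires about $\sqrt T$ steps of injected noise. Bounding the cost of that phase produces the factor $(n+d)^{n+d}$. Analyses that avoid optimism and inflation are known for some linear bandits (Abeille et al., 2025).

Removing the safeguards in control creates three difficulties. Samples can be nearly unstabilizable, so their gains are unbounded. Switching between gains can make the state explode, and least squares can be inconsistent on explosive trajectories (Phillips and Magdalinos, 2013). Finally, all exploration must come from the variation of the sampled gain.

### 4.2 Steps of the Analysis

Dividing $x,u,w$ by $\sigma$ and $\mu$ by $\sigma^2$, we assume $\sigma=1$ from now on. Define
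$$G_t=(\hat\Theta_t-\Theta_*)V_t^{1/2},\qquad H_t=G_t+\eta_t,\qquad \mathcal T=\{4\tau2^j:j\ge0\},$$
so that $\tilde\Theta_t=\Theta_*+H_tV_t^{-1/2}$. The first lemma controls the normalized error before any stability is known.

**Lemma 2 (Estimation error).** *For $T\in\mathcal T$, with probability $1-O(1/T)$, we have $\|G_t\|_F^2+\|H_t\|_F^2\le C\log T$ at all sampling times $t\le T$.*

**Lemma 3 (Self-stabilization).** *There is $\gamma\in(0,1/4)$ such that, almost surely, $\|V_t^{-1/2}[I;K_*]\|\le t^{-\gamma}$ for all large $t$. If $A_*\ne0$, also $\|V_t^{-1/2}\|\le t^{-\gamma}$. In both cases $K_t-K_*=\tilde O(t^{-\gamma})$ and $|x_t|=O(\sqrt{\log t})$.*

After stabilization, the information $\Lambda$ about $B_*$ grows at rate at least $\Gamma\Lambda^{-1}$. This holds in every input direction as soon as $F\ne0$, which is why singularity does no harm. A scaling limit then gives the dependence on the dimensions.

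**Lemma 4 (Excess cost).** *If $A_*\ne0$, then $R_T^{\rm ex}=O(\sqrt T\log\log T)$ almost surely, $\mathbb P(R_T^{\rm ex}\ge d\sqrt{\Gamma T})\to1$, and for every $\ell>0$,*
$$\limsup_{T\to\infty}\mathbb P\big(R_T^{\rm ex}\ge12.5\,(d+\ell)\sqrt{\Gamma T}\big)\le e^{-\ell}.$$
*If $A_*=0$, then almost surely $R_T^{\rm ex}=O(T^\kappa)$ for every $\kappa>0$.*

## 5 Proof Outline: A Sample Is Nearly Optimal or Informative

Choose orthonormal coordinates $x=(x^{\rm c},x^{\rm u})$ in which
$$A_*=\begin{bmatrix}A_{\rm c}&A_{\rm cu}\\0&A_{\rm u}\end{bmatrix},\qquad B_*=\begin{bmatrix}B_{\rm c}\\0\end{bmatrix},$$
with $(A_{\rm c},B_{\rm c})$ controllable and $A_{\rm u}$ stable. Either block may be empty. The algorithm's law is equivariant under this change of coordinates.

Let $y=(x^{\rm c},u)\in\mathbb R^m$. For $V\succeq\mu I$, define $L=L(V)\ge1$ and $\Omega_1,\Omega_2$ by
$$V^{-1/2}z=L^{-1}\Omega_1y+\Omega_2x^{\rm u},\qquad\|\Omega_1\|=\mu^{-1/2}\ge\|\Omega_2\|.\tag{4}$$
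Put $|x|_L=|(x^{\rm c},Lx^{\rm u})|$. The weight reflects that a sample which wrongly regards $x^{\rm u}$ as unstable may use a gain of order $L$ to control it.

**Theorem 5 (Dichotomy).** *There are constants $\alpha,C>0$ such that the following holds for all $b\ge C$, $V\succeq\mu I$, $\xi\in\mathbb R^n$ and $G\in\mathbb R^{n\times(n+d)}$. Let $H=G+\eta$ with $\eta$ standard Gaussian, $K=K(\Theta_*+HV^{-1/2})$ and $\xi_k=(A_*+B_*K)^k\xi$. With probability at least $1-C/b$, either $\|H\|_F>b$ or both*
$$|Kx|\le b^\alpha|x|_L\quad\text{for all }x,\tag{5}$$
$$\max_{k<\tau}|(K-K_*)\xi_k|\le\frac{|\xi|_L}{b}+b^\alpha L\max_{k<n}\big|V^{-1/2}[I;K]\xi_k\big|.\tag{6}$$

The theorem is uniform in $V$, however ill-conditioned it is. Its proof has three parts.

**Compactness.** Dividing $y$ by $L$ places all posteriors in a compact family of affine spaces of models. In each space, including the degenerate limits, a generic model is stabilizable.

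**The exact statement.** Suppose an open set of models in such a space produces trajectories that carry no information. Each trajectory is feasible for all these models, so strict convexity forces the trajectories to coincide. Optimality of this common trajectory is a polynomial condition on the model. It therefore extends to the true system.

**Polynomial rates.** Compactness gives an approximate version of the exact statement. All conditions involved are semialgebraic, so the constants grow at most polynomially in $b$.

## 6 Conclusion and Future Directions

Posterior randomness alone stabilizes every stabilizable LQR and gives regret $O(d\sqrt{nT})$. Two questions remain open. The first is an explicit bound on $T_0$. The second is whether one may resample at every step, since our argument needs $\tau>n$ to expose the whole trajectory of a sampled gain.

# Appendix

Appendix A derives Lemmas 2 and 3 from Theorem 5, which is proved in Appendix B. Appendix C proves Lemma 4 and Theorem 1. Appendix D collects the standard tools, labelled D1–D5.

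## A Identification and Stabilization

Let $T\in\mathcal T$ be large. At a sampling time $t$, put $L_t=L(V_t)$ and $q_t=\max_{k<\tau}|V_t^{-1/2}z_{t+k}|$. Ordering $z$ as $(y,x^{\rm u})$, the determinant lemma and (4) give
$$\det V_{t+\tau}\ge(1+q_t^2)\det V_t,\qquad V_t\succeq\tfrac\mu2\operatorname{diag}(L_t^2I_m,I).\tag{7}$$

### A.1 Proof of Lemma 2

With probability $1-O(1/T)$, all $|w_t|^2$ and $\|\eta_t\|_F^2$ with $t\le T$ are at most $C\log T$. Then $|x_t^{\rm u}|\le T$. The formula $G_t=(\sum_{s<t}w_sz_s^\top-\mu\Theta_*)V_t^{-1/2}$ gives $\|G_t\|_F\le(\sum_{s<t}|w_s|^2)^{1/2}+C$, so $\|H_t\|_F\le T$.

Apply Theorem 5 conditionally on the past at every sampling time $t<T$, with $b=T^2$ and $\xi=x_t$. With probability $1-O(1/T)$, (5) and (6) hold at all these times. We work on this event.

**One episode.** By (5), $A_*+B_*K_t$ has norm at most $T^C$ with respect to $|\cdot|_{L_t}$. The contribution of the episode's own noise to $x_{t+k}$ therefore has $|\cdot|_{L_t}$-norm at most $T^CL_t$. Its contribution to $u_{t+k}$ is at most $T^CL_t$. By (4), its contribution to $V_t^{-1/2}z_{t+k}$ is at most $T^C$. Since $|x_t|_{L_t}\le|x_t|+TL_t$, (4)–(6) yield
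$$\max_{k<\tau}|u_{t+k}-K_*x_{t+k}|\le T^{-2}|x_t|+T^CL_t(1+q_t),\qquad L_tq_t\le T^C(|x_t|+L_t).\tag{8}$$

**Conditioning of $V_t$.** Let $a_0=1$, and for $t>0$ let $a_t$ be the maximum of $L_s(1+q_s)$ over sampling times $s<t$. The recursion $x_{s+1}=Fx_s+B_*(u_s-K_*x_s)+w_s$ is stable, so (8) gives
$$\max_{s\le t}|x_s|\le CT^{-2}\max_{s\le t}|x_s|+T^Ca_t.$$
Consequently
$$|x_t|+\max_{s<t}|z_s|\le T^Ca_t,\qquad V_t\preceq T^C\operatorname{diag}(a_t^2I_m,I).\tag{9}$$
By (7), $L_t\le T^Ca_t$. The second bound in (8) then gives $a_{t+\tau}\le T^{C_1}a_t$ for a fixed constant $C_1$.

Consider $\Phi_t=a_t^{2m}/\det V_t$. If $a_{t+\tau}=a_t$ or $q_t\ge T^{C_1m}$, then (7) gives $\Phi_{t+\tau}\le\Phi_t$. Otherwise $a_{t+\tau}=L_t(1+q_t)\le2T^{C_1m}L_t$, and $\det V_{t+\tau}\ge cL_t^{2m}$ gives $\Phi_{t+\tau}\le T^C$. Hence $\Phi_t\le T^C$ at all sampling times $t\le T$.

After normalization by $\operatorname{diag}(a_t^2I_m,I)$, the matrix $V_t$ thus has norm at most $T^C$ and determinant at least $T^{-C}$. For some constant $C_2$,
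$$T^{-C_2}\operatorname{diag}(a_t^2I_m,I)\preceq V_t\preceq T^{C_2}\operatorname{diag}(a_t^2I_m,I).\tag{10}$$

**The error bound.** We take a union bound over the unknown scale, in the spirit of the condition-number bounds of Whitehouse et al. (2023). Since $a_t\le T^{C_1T}$, we have $2^j\le a_t<2^{j+1}$ for some $0\le j\le T^2$. Apply D1 to each $\bar V=T^{-C_2}\operatorname{diag}(4^jI_m,I)$ with failure probability $T^{-3}$. By (10), $\|G_t\|_F^2\le C\log T$. The same bound follows for $H_t$. ∎

### A.2 Proof of Lemma 3

We work on the event of Appendix A.1 and bound $V_{T/2}^{-1/2}$. Let $C_3$ be the exponent in (9), and set $C_4=C_2+C_3+2$.

**Case 1: $a_{T/2}\ge T^{C_4}a_{T/4}$.** Take a unit vector $v=(v_1,v_2)$, split as $(y,x^{\rm u})$. If $|v_1|\ge T^{-C_3-1}/a_{T/4}$, then (10) gives $v^\top V_{T/2}v\ge T$. Otherwise $|v_2|\ge1/2$ and $|v_1^\top y_s|\le1/T$ for $s<T/4$, so
$$v^\top V_{T/2}v\ge\tfrac12\sum_{s<T/4}(v_2^\top x_s^{\rm u})^2-1 .$$
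The process $x^{\rm u}$ is a stable autoregression with identity noise covariance. By its law of large numbers, almost surely the right side is at least $cT$ for all large $T$, uniformly in $v$. In this case, therefore, $\|V_{T/2}^{-1/2}\|\le CT^{-1/2}$.

**Case 2: $a_{T/2}<T^{C_4}a_{T/4}$.** By (10), $\det V_{T/2}\le T^C\det V_{T/4}$. By (7), only $O(\sqrt T\log T)$ episodes in $[T/4,T/2)$ have $q_t>T^{-1/4}$.

Set $b=T^{1/(8\alpha+8)}$. Call the episode starting at $t$ *typical* if:

1. the conclusion of Theorem 5 holds with this $b$ for each coordinate vector $\xi$;
2. $\|V_t^{-1/2}[I;K_t](A_*+B_*K_t)^k\|\le T^{1/8}q_t$ for all $k<n$;
3. $\|(B_t-B_*)^\top Z\|\ge b^{-1/4}\|Z\|\,\|V_t^{-1/2}[0;I]\|$.

For $k<n<\tau$, the vector $z_{t+k+1}$ equals $[I;K_t](A_*+B_*K_t)^kw_t$ plus a term that does not involve $w_t$. So condition 2 fails with probability at most $nT^{-1/8}$, by D2. This use of the process noise follows Abeille and Lazaric (2018). Applying D2 to $\eta_t$ shows that condition 3 fails with probability at most $b^{-1/4}$.

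By Markov's inequality, at least half of the episodes in $[T/4,T/2)$ are typical, outside an event of probability $O(b^{-1/4})$. In Case 2 we may then fix a typical episode with $q_t\le T^{-1/4}$. By Lemma 2, $\|H_t\|_F\le b$.

Since $b^\alpha T^{-1/8}=1/b$, (6) gives $\|K_t-K_*\|\le CL_t/b$. From (4) and condition 2,
$$\|V_t^{-1/2}[0;I]\|\le C/L_t,\qquad\|V_t^{-1/2}[I;K_*]\|\le T^{-1/8}+C/b\le C/b.\tag{11}$$

Suppose $A_*\ne0$, so that $Z\neq0$. If $L_t\ge\sqrt b$, then (11) gives $\|V_t^{-1/2}\|\le Cb^{-1/2}$. If $L_t<\sqrt b$, then $K_t=K_*+O(b^{-1/2})$ and
$$A_t+B_tK_t=A_*+B_*K_t+H_tV_t^{-1/2}[I;K_t]=F+O(b^{-1/2}).$$
The Lyapunov equation in (2) gives $P(\tilde\Theta_t)=P_*+O(b^{-1/2})$. Subtract the first identities in (2) for $\tilde\Theta_t$ and $\Theta_*$, and use $\|B_t\|\le C\sqrt{\log T}$. This yields $\|(B_t-B_*)^\top Z\|\le Cb^{-1/2}\sqrt{\log T}$. Condition 3 and (11) now imply $\|V_t^{-1/2}\|\le b^{-1/5}$.

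**Conclusion.** All failure probabilities are summable over $T\in\mathcal T$. Borel–Cantelli and monotonicity of $V_t$ prove the bounds on $V_t$. They also give $G_t,H_t=\tilde O(1)$ at sampling times.

If $A_*\ne0$, then $\tilde\Theta_t-\Theta_*=\tilde O(t^{-\gamma})$, and smoothness gives $K_t-K_*=\tilde O(t^{-\gamma})$. If $A_*=0$, then $K_*=0$ and $A_t=\tilde O(t^{-\gamma})$. Comparison with the zero gain gives
$$K_t^\top RK_t\preceq P(\tilde\Theta_t)-Q=O(\|A_t\|^2),\tag{12}$$
so the same rate holds. In both cases the closed loops are eventually uniform contractions in the norm induced by $P_*$. Hence $|x_t|=O(\sqrt{\log t})$. ∎

Let $x^*_{t+1}=Fx_t^*+w_t$ with $x_0^*=0$. Lemma 3 also implies $x_t-x_t^*=\tilde O(t^{-\gamma})$.

## B The Dichotomy: Proof of Theorem 5

### B.1 Rescaling

Put $\epsilon=1/L$ and replace $y$ by $\epsilon y$. On the state space let $J_\epsilon=\operatorname{diag}(\epsilon I,I)$ and $I_\epsilon=\operatorname{diag}(I,\epsilon I)$. The true system becomes $\Theta_\epsilon$, which is $\Theta_*$ with $A_{\rm cu}$ replaced by $\epsilon A_{\rm cu}$. The sample becomes
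$$\Theta(H)=\Theta_\epsilon+J_\epsilon H\Omega,\qquad \Omega z:=\Omega_1y+\Omega_2x^{\rm u}.$$
After multiplying the cost by $\epsilon^2$, the cost matrix and the true solution become
$$W_\epsilon=\operatorname{diag}(I_\epsilon QI_\epsilon,R),\qquad P_\epsilon=I_\epsilon P_*I_\epsilon,\qquad K_\epsilon=K_*I_\epsilon .$$
These formulas extend to $\epsilon=0$, where (1) still holds by continuity. For all $\epsilon\in[0,1]$ we have $z^\top W_\epsilon z\ge c|y|^2$. The matrix $F_\epsilon=\Theta_\epsilon[I;K_\epsilon]$ is stable, because it is block triangular with the same diagonal blocks as $F$.

By homogeneity we take the rescaled $\xi$ to be a unit vector. The parameter $(\epsilon,\Omega,\xi)$ then lies in the compact set
$$\epsilon\in[0,1],\qquad\|\Omega_1\|=\mu^{-1/2}\ge\|\Omega_2\|,\qquad|\xi|=1 .$$
In this appendix, the *trajectory of a gain* $K$ is $z_k=[x_k;u_k]=[I;K](\Theta_\epsilon[I;K])^k\xi$.

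For $\epsilon>0$, call $H$ *$(b,\beta)$-good* if $\Theta(H)$ is stabilizable and its optimal gain $K$ for the cost $W_\epsilon$ satisfies
$$\|K\|\le\beta,\qquad\max_{k<\tau}|u_k-K_\epsilon x_k|\le1/b+\beta\max_{k<n}|\Omega z_k|.\tag{13}$$
For $\beta=b^\alpha$, these are exactly (5) and (6) in the new coordinates.

### B.2 Generic Models Are Stabilizable

**Lemma 6.** *For every parameter, including those with $\epsilon=0$, the set of $H$ for which $\Theta(H)$ is stabilizable is open and dense.*

*Proof.* Openness is clear. For $s\in\mathbb C\setminus\operatorname{spec}A_{\rm u}$, the pencil $\mathcal P(s)=\Theta_\epsilon-s[I\ 0]$ has full row rank. By the Hautus test, if $\Theta(H)$ is not stabilizable, then for some such $s$ and some $v\in\mathbb C^n\setminus\{0\}$,
$$v^\top\mathcal P(s)=-(J_\epsilon v)^\top H\Omega.\tag{14}$$
We count complex dimensions, allowing $H$ to be complex. Let $\nu=\operatorname{rank}\Omega\ge1$.

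The vectors $v$ with $v^\top\mathcal P(s)$ in the row space of $\Omega$ form a subspace of dimension at most $\nu$. Equality implies $\ker\mathcal P(s)\subseteq\ker\Omega$. For $s\notin\operatorname{spec}A_{\rm c}$, this implies $\Omega_1[(sI-A_{\rm c})^{-1}B_{\rm c};I]=0$. This rational function is not identically zero, since $\Omega_1\ne0$ and $(A_{\rm c},B_{\rm c})$ is controllable. So equality occurs for only finitely many $s$. The possible pairs $(s,[v])$, with $v$ taken up to scaling, therefore form a set of dimension at most $\nu-1$.

Equation (14) forces $J_\epsilon v\ne0$, so for each pair it imposes $\nu$ independent affine conditions on $H$. The matrices satisfying (14) for some pair thus form a constructible set of codimension at least one. That set lies in the zero set of a nonzero polynomial, which contains no open set of real matrices. ∎

### B.3 Uninformative Samples Act Optimally

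**Lemma 7.** *Fix a parameter and a nonempty open set $\mathcal U$ of matrices. Suppose that for every $H\in\mathcal U$ there are $P\succeq0$ and $K$ which satisfy (1) for $(\Theta(H),W_\epsilon)$, and whose trajectory has $\Omega z_k=0$ for $k<n$. Then each of these trajectories satisfies $u_k=K_\epsilon x_k$ for all $k$.*

*Proof.* By Cayley–Hamilton, $\Omega z_k=0$ for all $k$. Hence $x_{k+1}=\Theta(H')z_k$ for every matrix $H'$.

For a sequence $p=(p_k)$ in $\mathbb R^n$, define $(\mathcal A_Hp)_k=[p_k;0]-\Theta(H)^\top p_{k+1}$. Equation (1) gives
$$W_\epsilon z=\mathcal A_Hp,\qquad p_k=Px_k.\tag{15}$$
Pairing with $z_k$ and telescoping shows $\sum_kz_k^\top W_\epsilon z_k\le\xi^\top P\xi$, so $y_k\to0$. Also $x_k^{\rm u}=A_{\rm u}^k\xi^{\rm u}\to0$. Thus $z_k\to0$. The convergence is exponential, because $x_k$ is the orbit of a fixed matrix.

Let $z,z'$ be the trajectories for $H,H'\in\mathcal U$. Both obey the dynamics $\Theta(H)$ and start from $\xi$, so (15) gives
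$$\sum_k(z_k-z_k')^\top W_\epsilon z_k=\sum_k\big[(x_k-x'_k)^\top p_k-(x_{k+1}-x'_{k+1})^\top p_{k+1}\big]=0.$$
Exchanging roles and adding gives $\sum_k(z_k-z'_k)^\top W_\epsilon(z_k-z_k')=0$. The inputs coincide, so $z=z'$. A single trajectory $z$ therefore serves all of $\mathcal U$.

Let $p^1,\dots,p^j$ be a basis of the finite-dimensional space $\mathcal E=\{(Ex_k)_k:E\in\mathbb R^{n\times n}\}\subset\ell^2$. The Gram determinant of
$$\mathcal A_Hp^1,\ \dots,\ \mathcal A_Hp^j,\ W_\epsilon z$$
is a polynomial in $H$. By (15) it vanishes on $\mathcal U$, and hence it vanishes at $H=0$.

The map $\mathcal A_0$ is injective on $\mathcal E$. Indeed, multiplying $\mathcal A_0p=0$ by $[I;K_\epsilon]^\top$ gives $p_k=F_\epsilon^\top p_{k+1}$, whose only bounded solution is zero. It follows that $W_\epsilon z=\mathcal A_0p$ for some $p\in\mathcal E$.

The trajectory $z^*$ of $K_\epsilon$ satisfies the same equation with multiplier $(P_\epsilon x_k^*)_k$. Both $z$ and $z^*$ obey the dynamics $\Theta(0)$. The telescoping argument above gives $z=z^*$. ∎

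### B.4 Final Bound

We claim that for each $b\ge1$ there is a finite $\beta$ with the following property. For every parameter with $\epsilon>0$, every closed axis-parallel cube of side $1/b$ in $\{\|H\|_F\le b\}$ contains a $(b,\beta)$-good point.

If not, there are $\beta_j\to\infty$, parameters, and cubes containing no $(b,\beta_j)$-good point. Pass to a subsequence along which the parameters and cubes converge. By Lemma 6, some open ball $\mathcal U$ lies in all late cubes and consists of matrices whose limiting model is stabilizable.

Fix $H\in\mathcal U$. A gain that stabilizes the limiting model has uniformly bounded cost on the late models. So their Riccati solutions $P^{(j)}$ are bounded. Their optimal gains are bounded too, because $K^{(j)\top}RK^{(j)}\preceq P^{(j)}$. Hence it is the second inequality in (13) that fails for large $j$, and its left side stays bounded.

Any limit point $(P,K)$ therefore satisfies (1), and its trajectory has
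$$\Omega z_k=0\ \ (k<n),\qquad \max_{k<\tau}|u_k-K_\epsilon x_k|\ge1/b .$$
This holds for every $H\in\mathcal U$, contradicting Lemma 7. The claim follows.

Goodness is a semialgebraic condition on $(\epsilon,\Omega,\xi,H,b,\beta)$, because the Riccati equation has a positive definite solution exactly when the model is stabilizable, and that solution is unique. By D3, the infimum of the admissible $\beta$ is a finite semialgebraic function of $b$. It is therefore less than $b^\alpha$ for some $\alpha$ and all large $b$.

The set of $H$ with $\|H\|_F\le b$ that are not $(b,b^\alpha)$-good thus contains no cube of side $1/b$. It belongs to a fixed semialgebraic family, so its probability is at most $C/b$ by D4. ∎

## C Regret Analysis

In Appendices C.1–C.5 we assume $A_*\ne0$, so that $\Gamma>0$.

### C.1 Growth of Information

Use the coordinates $\check z_t=[x_t;e_t]$. In these coordinates write the design matrix as
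$$\check V_t=\begin{bmatrix}X_t&Y_t^\top\\Y_t&U_t\end{bmatrix},\qquad\bar D_t=Y_tX_t^{-1},\quad\Lambda_t=U_t-Y_tX_t^{-1}Y_t^\top,\quad\lambda_t=\lambda_{\min}(\Lambda_t).$$
The Schur complement $\Lambda_t$ is nondecreasing, and $\operatorname{tr}U_T-R_T^{\rm ex}$ is constant. Lemma 3 gives $X_t/t\to\Sigma$, $\bar D_t=\tilde O(t^{-\gamma})$, and $ct^{2\gamma}\le\lambda_t\le\tilde O(t^{1-2\gamma})$ for large $t$.

Let $S_t=\sum_{s<t}w_sx_s^\top$ and $S'_t=\sum_{s<t}w_se_s^\top$. Block inversion gives
$$(\hat\Theta_t-\Theta_*)[0;M^{-1/2}]=N_t\Lambda_t^{-1},\quad N_t=S_t'-S_t\bar D_t^\top+O(1),\quad\|N_t\Lambda_t^{-1/2}\|_F\le\|G_t\|_F.\tag{16}$$
At sampling times define
$$\Delta^F_t=(\tilde\Theta_t-\Theta_*)[I;K_*],\qquad\Delta_t=(B_t-B_*)M^{-1/2}=N_t\Lambda_t^{-1}+\eta_t'\Lambda_t^{-1/2}.$$
Here $\eta'_t$ is $\eta_t$ times a past-measurable matrix with orthonormal columns. So the $\eta_t'$ are i.i.d. standard Gaussian $n\times d$ matrices, independent of the whole noise sequence. We extend $\eta'_t$ to be constant on episodes.

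The identity $\|H_t\|_F^2=\|(\Delta_t^F+\Delta_t\bar D_t)X_t^{1/2}\|_F^2+\|\Delta_t\Lambda_t^{1/2}\|_F^2$ shows that $\Delta_t=\tilde O(\lambda_t^{-1/2})$ and $\Delta^F_t=\tilde O(t^{-\gamma}\lambda_t^{-1/2})$.

Now differentiate (2) at $\Theta_*$. The second identity shows that the derivative of $P$ depends only on $\Delta^F$. The first then gives the expansion used by Simchowitz and Foster (2020):
$$M^{1/2}(K_t-K_*)=-\Delta_t^\top Z+O(\|\Delta_t^F\|+\|\Delta_t\|^2)=-\Delta_t^\top Z+\tilde O(t^{-\gamma}\lambda_t^{-1/2}).\tag{17}$$

For all $t$ define $\hat D_t=-\Lambda_t^{-1}N_t^\top Z$ and
$$\Pi_t=\begin{bmatrix}I&0\\\hat D_t&-\Lambda_t^{-1/2}\end{bmatrix},\qquad g_t=\begin{bmatrix}x_t^*\\\eta_t'^\top Zx_t^*\end{bmatrix},\qquad\mathcal I_t=\Pi_t\operatorname{diag}(\Sigma,\Gamma I)\Pi_t^\top .$$
For $T\in\mathcal T$ let $E_T=\operatorname{diag}(I_n,\sqrt{\lambda_T}I_d)$. We claim that, uniformly over $t\in[T,2T]$,
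$$E_T\Big(\check V_t-\check V_T-\sum_{s=T}^{t-1}\mathcal I_s\Big)E_T=\tilde O(T^{1-\gamma/8}).\tag{18}$$

First, $|V_s^{-1/2}z_s|=\tilde O(s^{-\gamma})$. Hence $V_{s+1}\preceq(1+\tilde O(s^{-2\gamma}))V_s$, and the same holds for $\Lambda_s$. Combine this with the recursion
$$\hat\Theta_{s+1}-\hat\Theta_s=(x_{s+1}-\hat\Theta_sz_s)z_s^\top V_{s+1}^{-1}.$$
On $[T,2T]$ we obtain $E_T\Pi_s=\tilde O(1)$ and $E_T(\Pi_{s+1}-\Pi_s)=\tilde O(T^{-\gamma})$. By (17), also $E_T(\check z_s-\Pi_sg_s)=\tilde O(T^{-\gamma})$.

Second, $\mathbb Eg_sg_s^\top$ converges geometrically to $\operatorname{diag}(\Sigma,\Gamma I)$. The entries of $g_sg_s^\top$ are Gaussian polynomials of degree at most four, with geometrically decaying covariances. By hypercontractivity, a centered sum of $k$ consecutive terms has $L^p$ norm $O(\sqrt k)$ for every fixed $p$.

Split $[T,2T]$ into blocks of length $k=\lfloor T^{\gamma/2}\rfloor$. Markov's inequality with large $p$ and Borel–Cantelli show that eventually every block average is within $k^{-1/4}$ of $\operatorname{diag}(\Sigma,\Gamma I)$. Freezing $\Pi_s$ on each block proves (18).

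The average of $E_T\mathcal I_sE_T$ over $[T,2T)$ has entries $\tilde O(1)$ and upper-left block $\Sigma$. Its Schur complement is at least $\Gamma\lambda_T\Lambda_{2T}^{-1}$. Taking Schur complements in (18) therefore gives
$$\Lambda_{2T}\succeq\Gamma T\Lambda_{2T}^{-1}-o(T/\lambda_T)I .$$
Testing on a bottom eigenvector shows that $\lambda_{2T}\ge\min\{2\lambda_T,\sqrt{\Gamma T/2}\}$ for large $T$. Iterating and using monotonicity, almost surely
$$\lambda_t\ge\sqrt{\Gamma t/8}\quad\text{for all large }t.\tag{19}$$
Let $\mathsf D_T=\operatorname{diag}(T^{-1/2}I_n,T^{-1/4}I_d)$. Summing (18) over dyadic windows and using (19), we get, as $T\to\infty$ through all integers,
$$\max_{t\le T}\Big\|\mathsf D_T\Big(\check V_t-\sum_{s<t}\mathcal I_s\Big)\mathsf D_T\Big\|\to0\quad\text{almost surely}.\tag{20}$$

### C.2 Removing the Logarithms

For $T\in\mathcal T$ put $\rho_T=2+\operatorname{tr}U_T/\sqrt T$ and $\bar G_T=\max_{T/2\le t\le T}\|G_t\|_F^2$. By (16), (19) and (20), eventually
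$$\rho_T\le2^{-1/2}\rho_{T/2}+C(1+\bar G_T).$$
For large $T$ and $t\in[T/2,T]$, the matrix $\mathsf D_T\check V_t\mathsf D_T$ has norm at most $C\rho_T$ and determinant at least $c$. So it dominates $2^{-j}I$ for some $j=O(\log\rho_T)$.

Apply D1 in the new coordinates to $\bar V=2^{-j}\mathsf D_T^{-2}$ for all $j\ge1$, with failure probabilities $e^{-j-x}$. Let $\chi_T$ be the least $x\ge0$ for which all these bounds hold. Then $\mathbb P(\chi_T>x)\le e^{-x}$, and eventually $\bar G_T\le C(\log\rho_T+\chi_T)$.

Absorbing the logarithm gives $\rho_T\le0.8\rho_{T/2}+C(1+\chi_T)$. Hence, almost surely, for all large $T\in\mathcal T$,
$$\rho_T+\bar G_T\le\Xi_T:=C\sum_{j\ge0:\,T/2^j\in\mathcal T}0.8^j(1+\chi_{T/2^j}),\qquad\sup_T\mathbb E\,\Xi_T^2<\infty.\tag{21}$$
Borel–Cantelli gives $\chi_T=O(\log\log T)$. This proves the almost sure bound in Lemma 4.

### C.3 The Scaling Limit

The constants in (21) depend on the dimensions. To find the correct dependence we pass to a diffusion limit, as has been done for bandits (Kuang and Wager, 2024). For $s\in[0,1]$ and integers $T\to\infty$, consider
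$$\mathsf V^T(s)=\mathsf D_T\check V_{\lfloor sT\rfloor}\mathsf D_T,\qquad\mathsf S^T(s)=[S_{\lfloor sT\rfloor}\ \ S'_{\lfloor sT\rfloor}]\,\mathsf D_T .$$
By (19)–(21), on each $[\varepsilon,1]$ the process $\mathsf V^T$ is within $o(1)$ of a Lipschitz function whose constant is bounded in probability. It is nondecreasing, and $\operatorname{tr}\mathsf V^T(\varepsilon)/\sqrt\varepsilon$ is asymptotically bounded in probability, uniformly in $\varepsilon$. So $\mathsf V^T$ is tight with continuous limits.

The rows of $\mathsf S^T$ are orthogonal local martingales with conditionally Gaussian increments. Each has predictable covariation $\mathsf V^T-\mathsf V^T(0)$, and the largest jump tends to zero. By D5, the pair $(\mathsf S^T,\mathsf V^T)$ is tight with continuous limits.

When stopped just before $\operatorname{tr}\mathsf V^T$ exceeds a fixed level, these martingales have bounded fourth moments. Their martingale property and covariations therefore pass to any limit, in the filtration generated by the limiting pair.

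Fix a subsequential limit, and denote its blocks by $S(s),S'(s),X(s),Y(s),U(s)$. For $s>0$ define $\bar D,\Lambda,\hat D$ by the earlier formulas, with $N=S'-S\bar D^\top$. Then (19)–(21) and Fatou's lemma give
$$X=s\Sigma,\qquad\dot Y=\hat D\Sigma,\qquad\dot U=\hat D\Sigma\hat D^\top+\Gamma\Lambda^{-1},\qquad U(0)=0,\tag{22}$$
$$\Lambda(s)\succeq\sqrt{\Gamma s/8}\,I,\qquad\sup_{0<s\le1}\mathbb E\Big[\big(\operatorname{tr}U(s)/\sqrt s+\|N\Lambda^{-1/2}(s)\|_F^2\big)^2\Big]<\infty.\tag{23}$$
By Lévy's characterization, $S\Sigma^{-1/2}$ is a standard matrix Brownian motion. On every $[\varepsilon,1]$, the formula $d\omega=\Gamma^{-1/2}(dS'-dS\,\hat D^\top)\Lambda^{1/2}$ defines a second, independent one. With $\phi=\hat D-\bar D$, differentiation gives
$$\dot{\bar D}=\frac\phi s,\qquad\dot\Lambda=\phi\Sigma\phi^\top+\Gamma\Lambda^{-1},\qquad dN=\Big(dS-\frac Ss\,ds\Big)\phi^\top+\sqrt\Gamma\,d\omega\,\Lambda^{-1/2}.\tag{24}$$
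In particular, $\frac{d}{ds}\lambda_{\min}(\Lambda)^2\ge2\Gamma$ almost everywhere, so
$$\Lambda(s)\succeq\underline\lambda(s)I,\qquad\underline\lambda(s):=\sqrt{2\Gamma s}.\tag{25}$$

### C.4 An Independence Property

A self-normalized bound for one row of the regression ordinarily pays for all $n+d$ regressors. The next lemma removes the $n$ state regressors from this cost.

**Lemma 8.** *For each $s_0\in(0,1]$, $S(s_0)$ is independent of $\Upsilon=(N,\Lambda,\bar D)(s_0)$.*

*Proof.* Fix $h\in\mathbb R^{n\times n}$ and $0<\varepsilon<s_0$. On $[\varepsilon,s_0]$ define
$$\tilde S=S-(s-\varepsilon)h\Sigma,\qquad d\tilde\omega=d\omega+\vartheta\,ds,\qquad\vartheta=\frac{\varepsilon}{s\sqrt\Gamma}\,h\Sigma\phi^\top\Lambda^{1/2}.$$
We have $d\tilde S-\tilde S\,ds/s=dS-S\,ds/s-(\varepsilon/s)h\Sigma\,ds$. Hence (24) remains true with $(\tilde S,\tilde\omega)$ in place of $(S,\omega)$.

The bounds $\|\hat D\|^2\le C\|N\Lambda^{-1/2}\|^2/\sqrt s$, $\|\bar D\|^2\le C\operatorname{tr}U/s$ and $\|\Lambda\|\le\operatorname{tr}U$, together with (23), show that $\mathbb E\|\phi^\top\Lambda^{1/2}\|_F^2\le C$. Thus
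$$\mathbb E\int_\varepsilon^{s_0}\|\vartheta\|_F^2\,ds=O(\varepsilon).$$
Set $\vartheta$ to zero once its accumulated squared norm reaches one. Let $\mathcal G_\varepsilon$ be the event that this never happens, so that $\mathbb P(\mathcal G_\varepsilon)\to1$. Define
$$\mathcal L_\varepsilon=\exp\Big(\langle h,S(s_0)-S(\varepsilon)\rangle-\tfrac{s_0-\varepsilon}2\operatorname{tr}(h\Sigma h^\top)-\int_\varepsilon^{s_0}\langle\vartheta,d\omega\rangle-\tfrac12\int_\varepsilon^{s_0}\|\vartheta\|_F^2ds\Big).$$
By Girsanov's theorem, under the density $\mathcal L_\varepsilon$ the pair $(\tilde S,\tilde\omega)$ has the original law of $(S,\omega)$, jointly with the history up to $\varepsilon$.

The coefficients of (24) are locally Lipschitz on $\{\Lambda\succ0\}$. By pathwise uniqueness, $\Upsilon$ is a measurable function of the values at time $\varepsilon$ and the two driving processes. On $\mathcal G_\varepsilon$ it is the same function of the shifted processes. So for measurable $0\le f\le1$,
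$$\mathbb E[\mathcal L_\varepsilon f(\Upsilon)\mathbf 1_{\mathcal G_\varepsilon}]\le\mathbb Ef(\Upsilon).$$
As $\varepsilon\to0$, $\mathcal L_\varepsilon$ converges in probability to $\mathcal L=\exp(\langle h,S(s_0)\rangle-\frac{s_0}2\operatorname{tr}(h\Sigma h^\top))$. Fatou's lemma gives $\mathbb E[\mathcal Lf(\Upsilon)]\le\mathbb Ef(\Upsilon)$. Applying this to $1-f$ and using $\mathbb E\mathcal L=1$ gives equality. The conditional Laplace transform of $S(s_0)$ given $\Upsilon$ therefore equals its unconditional one. ∎

### C.5 Bounding the Excess Cost

Fix $s>0$ and $\theta\in\mathbb R^{n\times d}$. The exponential local martingale $\exp(\langle\theta,S'\rangle-\frac12\operatorname{tr}(\theta U\theta^\top))$ has mean at most one. At time $s$ it factors as
$$\exp\big(\langle\theta,N\rangle-\tfrac12\operatorname{tr}(\theta\Lambda\theta^\top)\big)\cdot\exp\big(\langle\theta\bar D,S\rangle-\tfrac s2\operatorname{tr}(\theta\bar D\Sigma\bar D^\top\theta^\top)\big).$$
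By Lemma 8, the second factor has conditional mean one given $(N,\Lambda,\bar D)(s)$. So the first factor has mean at most one.

Write $Z\Sigma Z^\top=\Gamma\sum_i\pi_iv_iv_i^\top$, with orthonormal $v_i$ and probability weights $\pi_i$. Following the method of mixtures, take $\theta=v_i\zeta^\top$ and integrate over $\zeta\sim\mathcal N(0,I_d/\underline\lambda)$. This gives $\mathbb Ee^{\psi_i(s)}\le1$, where
$$\psi_i=\tfrac12v_i^\top N(\Lambda+\underline\lambda I)^{-1}N^\top v_i-\tfrac12\log\det(I+\Lambda/\underline\lambda).$$
By (25), $\Lambda^{-2}\preceq(2/\underline\lambda)(\Lambda+\underline\lambda I)^{-1}$. Thus (22) yields
$$\operatorname{tr}\dot U=\Gamma\sum_i\pi_i|\Lambda^{-1}N^\top v_i|^2+\Gamma\operatorname{tr}\Lambda^{-1}\le\frac{\sqrt{2\Gamma}}{2\sqrt s}\Big[d+4\sum_i\pi_i\psi_i+2\log\det(I+\Lambda/\underline\lambda)\Big].$$
Set
$$\varrho=\frac{\operatorname{tr}U(1)}{d\sqrt{2\Gamma}},\qquad\Psi=\int_0^1\sum_i\pi_i\psi_i(s)\frac{ds}{2\sqrt s}.$$
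Since $ds/(2\sqrt s)$ is a probability measure, Jensen's inequality gives $\mathbb Ee^\Psi\le1$. Since $\Lambda(s)\preceq U(1)$,
$$\log\det(I+\Lambda/\underline\lambda)\le d\log(1+\varrho/\sqrt s)\le d\log(1+\varrho)+d\log(1/\sqrt s).$$
The function $\log(1/\sqrt s)$ integrates to one against this measure. Therefore $\varrho\le3+2\log(1+\varrho)+4\Psi/d$. Using $2\log(1+\varrho)\le\varrho/2+1.3$ for the upper bound, and (25) for the lower bound,
$$d\sqrt{2\Gamma}\le\operatorname{tr}U(1)\le\sqrt{2\Gamma}\,(8.6\,d+8\Psi),\qquad\mathbb P(\Psi\ge\ell)\le e^{-\ell}.$$
These bounds hold for every subsequential limit of $R_T^{\rm ex}/\sqrt T$. Since $8.6\sqrt2<12.5$, the portmanteau theorem proves Lemma 4 for $A_*\ne0$.

### C.6 The Case $A_*=0$

Write $P_t=P(\tilde\Theta_t)$. By (12), $P_t=Q+\tilde O(t^{-2\gamma})$. The first identity in (2) becomes
$$(R+B_t^\top P_tB_*)K_t=-B_t^\top P_tH_tV_t^{-1/2}[I;K_t].\tag{26}$$
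Fix $0<\kappa<\gamma/(2d+1)$, and let $b=T^\kappa$ for large $T\in\mathcal T$.

Given the past, $f(H_t)=\det(R+B_t^\top QB_*)$ is a polynomial of degree at most $d$, and $f(0)\ge\det R$. If $|f|\le a$ on a cube of side $1/b$ in $\{\|H\|_F\le b\}$, then $|f(0)|\le Cb^{2d}a$, by equivalence of norms on polynomials of degree at most $d$. So the set $\{\|H\|_F\le b,\ |f(H)|\le b^{-2d-1}\}$ contains no such cube. By D4 it has probability at most $C/b$. By D2, $\|V_t^{-1/2}[I;K_t]\|\le bq_t$ except with probability $1/b$.

Markov's inequality and Borel–Cantelli show that, for all large $T$, at least half of the episodes in $[T/2,T)$ avoid both exceptional events. Lemma 3 gives $\log\det V_T=O(\log T)$. By (7), one of these episodes has $q_t=\tilde O(T^{-1/2})$.

For that episode $H_t$ and $B_t$ are $\tilde O(1)$, so $\|(R+B_t^\top QB_*)^{-1}\|=\tilde O(b^{2d+1})$. By the choice of $\kappa$, the same bound holds with $P_t$ in place of $Q$. Equation (26) gives $K_t=\tilde O(b^{2d+2}T^{-1/2})$, and hence
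$$\|V_t^{-1/2}[I;0]\|\le bq_t+\mu^{-1/2}\|K_t\|=\tilde O(b^{2d+2}T^{-1/2}).$$
By monotonicity of $V_t$ and (12), every gain sampled in $[T,2T]$ obeys this bound. Summing over $\mathcal T$ gives $R_T^{\rm ex}=\tilde O(T^{(4d+4)\kappa})$. Since $\kappa$ is arbitrarily small, Lemma 4 is proved. ∎

### C.7 Proof of Theorem 1

Parts (a) and (c) follow from Lemmas 3 and 4. For (b), completing the square in the Riccati equation gives
$$R_T=R_T^{\rm ex}-x_T^\top P_*x_T+\sum_{t<T}\big(2w_t^\top P_*\Theta_*z_t+w_t^\top P_*w_t-\operatorname{tr}P_*\big).$$
By Lemma 3, $\Theta_*z_t=Fx_t^*+\tilde O(t^{-\gamma})$. The remainder contributes a local martingale with predictable variation $o(T)$, which is $o(\sqrt T)$ in probability. By the martingale central limit theorem, the last sum divided by $\sqrt T$ converges in law to $\mathcal N(0,v)$, where $v=4\Gamma+2\|P_*\|_F^2$.

Let $\ell=\log(2/\delta)$. This Gaussian exceeds $\sqrt{2v\ell}$ with probability at most $\delta/4$, and
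$$\sqrt{2v\ell}\le\sqrt{8\Gamma\ell}+2\|P_*\|_F\sqrt\ell\le\sqrt{2\Gamma}\,(d+\ell)+2\|P_*\|_F\sqrt\ell .$$
Combine this with Lemma 4 and $12.5+\sqrt2<14$. The probability that the bound in (b) fails has limit superior at most $3\delta/4$. It is therefore at most $\delta$ for all sufficiently large $T$. Undoing the normalization multiplies the regret by $\sigma^2$. ∎

## D Technical Theorems

**D1 (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1).** Let $z_s$ be predictable, let the scalars $\zeta_s$ be conditionally standard Gaussian, and let $\bar V\succ0$ be deterministic. Put $\bar V_t=\bar V+\sum_{s<t}z_sz_s^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big|\bar V_t^{-1/2}\sum_{s<t}\zeta_sz_s\Big|^2\le\log\frac{\det\bar V_t}{\det\bar V}+2\log\frac1\delta .$$
We apply this to each coordinate of $w_s$, noting that $\bar V\preceq V_t$ implies $\bar V_t\preceq2V_t$. Thus, with probability at least $1-\delta$, every $t$ with $\bar V\preceq V_t$ satisfies
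$$\|G_t\|_F^2\le C\big(1+\log\|\bar V^{-1/2}V_t\bar V^{-1/2}\|+\log(1/\delta)\big),$$
where $C$ does not depend on $\bar V$.

**D2 (Gaussian small balls).** For a standard Gaussian vector $w$, a matrix $E$ and a vector $v$, we have $\mathbb P(|Ew+v|<a\|E\|)\le a$. To see this, project onto a top left singular vector of $E$ and bound the Gaussian density.

**D3 (Semialgebraic sets; Bochnak et al., 1998, Chapter 2).** Sets defined from polynomial inequalities by Boolean operations and real quantifiers are semialgebraic. A semialgebraic function $[1,\infty)\to\mathbb R$ is eventually bounded by a power of its argument. In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

**D4 (Sets without cubes).** For each semialgebraic family of subsets of $\mathbb R^k$ there is $C$ with the following property. If a member $\mathcal B$ contains no closed axis-parallel cube of side $a$, then $\mathcal B$ has probability at most $Ca$ under every $\mathcal N(G,I)$.

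*Proof.* Put $\mathcal B_0=\mathcal B$ and $\mathcal B_j=\{h:h+[0,a]\mathbf e_j\subseteq\mathcal B_{j-1}\}$, where $\mathbf e_j$ is the $j$th coordinate vector. Then $\mathcal B_k=\emptyset$. By D3, $\mathcal B_{j-1}$ meets each line parallel to $\mathbf e_j$ in at most $C$ intervals. So $\mathcal B_{j-1}\setminus\mathcal B_j$ meets that line in a set of length at most $Ca$. By Fubini's theorem it has probability at most $Ca$. Sum over $j$. ∎

**D5 (Jacod and Shiryaev, 2003, Theorem VI.4.13).** Consider a sequence of locally square-integrable vector martingales started at zero. If the traces of their predictable covariations are tight with continuous limits, then the sequence is tight in the Skorokhod topology.
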